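# Sharp analysis of matrix completion and matrix prediction under adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the spectral norm of the noise collected by an arbitrary policy that samples the entries of a matrix adaptively. The factor $\sqrt{\log d}$ of the matrix Freedman inequality is replaced by the optimal constant, provided no single entry carries more than an inverse polylogarithmic share of the row and column variance. This determines, up to a factor $1+o(1)$, the minimax regret of online trace-norm prediction with row and column budgets. It also gives the minimax rate, with no logarithm, for matrix completion from adaptive logs with unknown propensities.

## 1 Introduction

Bandeira and van Handel [2] showed that a Gaussian matrix with independent entries has norm at most about $\sigma_1+\sigma_2$, where $\sigma_1^2$ and $\sigma_2^2$ are the largest total variances of a row and of a column. The dimension $d$ only enters a lower-order term. Estimates of this kind are what gives matrix completion its logarithm-free rates under non-adaptive sampling [12, 14].

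A recommender system, however, decides what to show from the ratings it has already seen. The set of observed entries is then a function of the noise, and conditionally on this set the noise is neither centered nor independent. The standard remedy is the matrix Freedman inequality [18], which multiplies $\sigma_1+\sigma_2$ by $\sqrt{\log d}$. Guarantees for matrix completion with adaptive data accordingly contain logarithmic factors (see, e.g., [8]). Van Werde and Sanders [19] obtain sharp leading terms for sums driven by a mixing Markov chain, but a learning policy need not mix.

The same gap appears in online matrix prediction, where an adversary selects the entries. Hazan, Kale and Shalev-Shwartz [11] found the worst-case regret against matrices of trace norm $\tau$ up to logarithmic factors. Foster, Rakhlin and Sridharan [9, 10] obtained bounds in terms of the number $k$ of queries per row and column, the best being $O(\tau\sqrt{k\log d})$. Random losses force a regret of order $\tau\sqrt k$. To our knowledge, it was not known whether an adaptive adversary can force the logarithm when entries are not repeated.

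We show that it cannot, as soon as $k$ is polylogarithmic in $d$. The leading term $\sigma_1+\sigma_2$ holds for every policy and at all times simultaneously. We also show that the inequality of [2] is false as stated under adaptive sampling, because its lower-order term must grow.

## 2 Background

### 2.1 Notation

We consider $d_1\times d_2$ matrices and set $d=d_1+d_2$. The spectral, trace, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$, and $\preceq$ is the Löwner order.

Rows and columns together form an index set of size $d$, with basis vectors $\chi_i$. An entry is a pair $e=\{i,j\}$ of a row $i$ and a column $j$. We write $E_e$ for its $d_1\times d_2$ indicator matrix, and $J_e=\chi_i\chi_j^{\mathsf T}+\chi_j\chi_i^{\mathsf T}$. Continuous-time filtrations satisfy the usual conditions.

### 2.2 Learning a Matrix in the Adaptive Setting

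**Definition 1.** An *adaptive sample* is a sequence $(e_t,\xi_t)$, adapted to a filtration $(\mathcal F_t)$, such that $e_t$ is an $\mathcal F_{t-1}$-measurable entry and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$. With $v_t=\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]$, its noise matrix and variance profile are
$$N(t)=\sum_{u\le t}\xi_uE_{e_u},\qquad V_e(t)=\sum_{u\le t:\,e_u=e}v_u .$$
The sample is *within budget* $(\sigma_1,\sigma_2,\sigma_*)$ at time $t$ if
$$\max_{\text{rows }i}\sum_{e\ni i}V_e(t)\le\sigma_1^2,\qquad \max_{\text{columns }j}\sum_{e\ni j}V_e(t)\le\sigma_2^2,\qquad \max_eV_e(t)\le\sigma_*^2. \tag{1}$$

The policy may be deterministic or randomized, and may repeat entries. Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Fix a budget and $\delta\in(0,1)$, let $L=\log(8d/\delta)$, and consider an adaptive sample with $|\xi_t|\le R$. With probability at least $1-\delta$, at every time $t$ at which the sample is within budget,*
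$$\|N(t)\|\le(1+\varepsilon)(\sigma_1+\sigma_2)+C_\varepsilon\big(\sigma_*+R\sqrt L\big)L^2\log L .$$
*If instead each $\xi_t$ is Gaussian given $\mathcal F_{t-1}$, the bound holds with $R=0$.*

The leading term is attained by a fully observed i.i.d. matrix. Some dependence on $\sigma_*$ is necessary, since sampling only the diagonal can give a norm of order $\sigma_1\sqrt{\log d}$. For comparison, we recall the non-adaptive bound.

**Proposition 1** ([2, Theorem 3.1]). *If $N$ has independent centered Gaussian entries whose variances satisfy (1), then $\mathbb E\|N\|\le(1+\varepsilon)(\sigma_1+\sigma_2)+C_\varepsilon\sigma_*\sqrt{\log d}$.*

No constant multiple of this bound holds for adaptive samples.

**Theorem 2.** *Let $d_1=d_2$ and let the noise be standard Gaussian. There is a policy that samples each entry at most once, and each row and column at most $\log d$ times, such that $\|N\|\ge c\sqrt{\log d\,\log\log d}$ with probability tending to one as $d\to\infty$. Here $c>0$ is absolute.*

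For Gaussian noise, the optimal coefficient of $\sigma_*$ therefore lies between $\sqrt{\log d\log\log d}$ and $\log^2d\,\log\log d$. We do not determine it.

**Online matrix prediction.** In each round an adversary selects a new entry $e_t$. The learner predicts $\hat y_t\in\mathbb R$ and then receives a convex 1-Lipschitz loss $\ell_t$. The adversary may use each row at most $k_1\le d_2$ times and each column at most $k_2\le d_1$ times, and may stop at any time. The regret is
$$\sum_t\ell_t(\hat y_t)-\min_{\|W\|_*\le\tau}\sum_t\ell_t(W_{e_t}).$$

**Corollary 1.** *If $d\to\infty$, $k_1,k_2\ge1$ and $\max\{k_1,k_2\}\ge\log^6d$, the minimax regret is $(1+o(1))\,\tau(\sqrt{k_1}+\sqrt{k_2})$.*

The learner that attains this value is not computationally efficient.

**Matrix completion from adaptive logs.** Let $d_1=d_2$, and let $\Theta$ have rank at most $r$ with $\|\Theta\|_\infty\le a$. We observe $y_t=\Theta_{e_t}+\xi_t$ for $t\le n$, where $\xi_t\sim\mathcal N(0,\nu^2)$ is independent of $e_t$ and of the past. The logging policy is unknown. We assume that, given the past, it selects each entry with probability at least $\alpha/(d_1d_2)$.

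Let $k=\kappa n/d$ for a fixed $\kappa$. Call the log *balanced* if each row and column appears at most $k$ times and each entry at most $k/\log^5d$ times. We use the unweighted estimator
$$\widehat\Theta\in\arg\min_{\|W\|_\infty\le a}\ \sum_{t\le n}(y_t-W_{e_t})^2+12\nu\sqrt k\,\|W\|_* .$$

**Corollary 2.** *There are absolute constants $C,d_0$ such that the following holds for $d\ge d_0$ and $\alpha n\ge d\log^2d$. Outside an event of probability $2/d$, if the log is balanced then*
$$\frac{\|\widehat\Theta-\Theta\|_F^2}{d_1d_2}\le C\Big(a^2+\frac{\kappa\nu^2}{\alpha}\Big)\frac{rd}{\alpha n}.$$

Uniform sampling is balanced with $\kappa=4$, with high probability, once $n\ge d\log^7d$. For that design and $n\ge rd$, the minimax risk is at least of order $\min\{a,\nu\}^2rd/n$ [15]. The rate $rd/n$ in Corollary 2 is thus optimal for fixed $a,\nu,\alpha,\kappa$.

The proof in [2] counts closed walks and needs every walk that uses some entry only once to have mean zero. This fails under adaptive sampling, so we follow the spectrum through time instead. We use three known devices.

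- Unspent variance is replaced by a deterministic structure, as in the tree extensions of [3] and the free models of [1].
- Resolvents are controlled by martingales along a flow, as in [17].
- A process is frozen when the estimate that controls its increments fails, and its quadratic variation is bounded through running maxima, as Calandriello, Lazaric and Valko [5] do for graph resparsification.

## 3 Proof

In Sections 3–6, $C$ denotes constants that depend only on $\varepsilon$. We may assume that $L$ exceeds any such constant, since decreasing $\delta$ by a constant factor only changes $C_\varepsilon$. We will use the energy inequality for increasing processes.

**Proposition 2** ([7, Chapter VI]). *Let $Q$ be continuous, adapted and nondecreasing, with $Q_0=0$. If $\mathbb E[Q_\infty-Q_T\mid\mathcal F_T]\le c$ for every stopping time $T$, then $\mathbb E[Q_\infty^p\mid\mathcal F_0]\le p!\,c^{p-1}\,\mathbb E[Q_\infty\mid\mathcal F_0]$ for all integers $p\ge1$.*

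This follows by induction from $Q_\infty^p=p(p-1)\int(Q_\infty-Q_t)Q_t^{p-2}\,dQ_t$.

**Step 1 (passing to continuous time).** Call a family $(N_e(t))$ of continuous martingales started at zero *admissible* if $\langle N_e,N_{e'}\rangle=0$ for $e\ne e'$ and the variations $V_e=\langle N_e\rangle$ always satisfy (1). We will show that every admissible family satisfies
$$\mathbb P\Big(\sup_t\|N(t)\|>(1+6\varepsilon)(\sigma_1+\sigma_2)+C\sigma_*L^2\log L\Big)\le2\exp(-L). \tag{2}$$

Let us first deduce Theorem 1. It suffices to consider a finite horizon. Since $(e_t,v_t)$ is predictable, we may set the noise to zero from the first round that would exceed the budget.

We now rebuild the sequence $(e_t,v_t,\xi_t)$ with the same law. In round $t$, draw $(e_t,v_t)$ from its law given the previous triples. Then move entry $e_t$ along a fresh Brownian motion for a duration $\omega_t$, leaving all other entries fixed. Cross-variations vanish because only one entry moves at a time. In the Gaussian case we take $\omega_t=v_t$, and (2) applies directly.

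In the bounded case we use Skorokhod's embedding. The conditional law of $\xi_t$ is a mixture of centered laws on at most two points of $[-R,R]$. We draw these points and stop when the increment hits one of them. The conditional mean of $\omega_t$ is $v_t$, and the expected remaining duration is never more than $R^2$. For $\lambda=\varepsilon/((1+\varepsilon)R^2)$, Proposition 2 gives, conditionally on $(e_t,v_t)$ and the past,
$$\mathbb E\exp(\lambda\omega_t)\le1+\frac{\lambda v_t}{1-\lambda R^2}\le\exp\big((1+\varepsilon)\lambda v_t\big).$$
Summing over the rounds spent in a fixed row, column or entry, Markov's inequality gives
$$\sum\omega_t\le(1+\varepsilon)\sum v_t+6LR^2/\varepsilon$$
except with probability $\exp(-3L)$. There are at most $d^2$ such sums.

Replace each budget $\sigma^2$ by $(1+\varepsilon)\sigma^2+7LR^2/\varepsilon$, and stop the process if one of the new budgets is reached. This happens with probability at most $\exp(-L)$, and the stopped family is admissible. Theorem 1 then follows from (2), applied with $\varepsilon/13$ in place of $\varepsilon$.

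**Step 2 (parameters).** We set
$$\beta=\frac{3L}{\varepsilon},\qquad s=\frac{c_1}{L},\qquad\eta=\frac{c_2}{L\log L},\qquad\ell=\lceil L\rceil .$$
To prove (2), we may enlarge $\sigma_1$ by $\sigma_*L^2\log L/(c_2c_3)$ and rescale, so that
$$\sigma_1+\sigma_2=1,\qquad\sigma_*\le c_3\eta/L. \tag{3}$$
Our goal becomes $\sup_t\|N(t)\|\le1+6\varepsilon$. The small constants $c_1,c_2,c_3$ depend only on $\varepsilon$, and $L$ is taken large after they are fixed. In particular, we will have $\eta\le s\le1/\beta\le\varepsilon$.

**Step 3 (the completed matrix).** Let
$$A_t=\sum_eN_e(t)J_e,\qquad D_t=\sum_eV_e(t)J_e^2 .$$
Then $\lambda_{\max}(A_t)=\|N(t)\|$. The matrix $D_t$ is diagonal and records the variance spent at each index. It satisfies $0\preceq D_t\preceq\bar D\preceq I$, where $\bar D$ is diagonal with $\sigma_1^2$ on rows and $\sigma_2^2$ on columns.

Let $\Pi_1$ be the adjacency matrix of a path on $\ell$ vertices with edge weights $\sigma_1,\sigma_2,\sigma_1,\dots$, and let $\Pi_2$ be the same with weights $\sigma_2,\sigma_1,\sigma_2,\dots$. Both have norm at most one. Let $\rho_1,\rho_2$ be their spectral measures at the first vertex, and define
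$$m_1(z)=\int\frac{\rho_1(dy)}{z-y},\qquad m_2(z)=\int\frac{\rho_2(dy)}{z-y}.$$
Let $M(z)$ be the $d\times d$ diagonal matrix with $m_1$ on rows and $m_2$ on columns. Let $\bar M(z)$ be the same with $m_1$ and $m_2$ exchanged.

We extend $A_t$ to a symmetric matrix $X_t$ of size $d(\ell+1)$. Each row is joined to the first vertex of its own copy of $\Pi_2$, and each column to the first vertex of its own copy of $\Pi_1$. The joining edge at index $i$ has weight $(\bar D-D_t)_{ii}^{1/2}$, so it carries the variance not yet spent at $i$. This construction does not need to know where that variance will be spent.

For $z\notin\mathbb R$, let $G_t(z)$ be the block of $(z-X_t)^{-1}$ on the $d$ original indices. The Schur complement formula and the identity $J_eMJ_e=J_e^2\bar M$ give $G_t=H_t^{-1}$, where
$$H_t=z-A_t-(\bar D-D_t)\bar M=H_0-A_t+\sum_eV_e(t)J_eMJ_e. \tag{4}$$
Finally, padding $D_t$ with zeros, define
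$$Y_t=X_t-sD_t,\qquad\Phi_t=\operatorname{Tr}\exp(\beta Y_t).$$
The small shift $-sD_t$ acts exactly where the policy samples, and it will absorb the errors created there.

**Step 4 (combining the lemmas).** Let $\mathcal Z$ be the set of points $x+\mathrm i\eta$ with $x\in\{1+\varepsilon,\,1+\varepsilon+\eta,\dots\}$ and $x\le1+7\varepsilon$. Consider the condition
$$\max_{z\in\mathcal Z}\ \max_{i,j}\ |G_t(z)_{ij}-M(z)_{ij}|\le\eta/\varepsilon^2. \tag{5}$$

**Lemma 1.** *With probability at least $1-\exp(-L)$, condition (5) holds for all $t$.*

**Lemma 2.** *The process $\Phi_t-\Phi_0$ is a local martingale plus $\sum_e\int_0^t\Lambda_e\,dV_e$, where $\Lambda_e\le\beta^2\exp(\beta(1+4\varepsilon))$ whenever (5) holds and $\lambda_{\max}(Y_t)\le1+5\varepsilon$.*

Let $\theta_1$ be the infimum of the times at which (5) fails. Let $\theta_2$ be the first time at which $\lambda_{\max}(Y_t)=1+5\varepsilon$. We have $\|Y_0\|\le1$ and $\sum_eV_e\le d$, so Lemma 2 and Fatou's lemma give
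$$\mathbb E\,\Phi_{t\wedge\theta_1\wedge\theta_2}\le d(\ell+1+\beta^2)\exp(\beta(1+4\varepsilon)).$$
Since $\Phi_{\theta_2}\ge\exp(\beta(1+5\varepsilon))$, Markov's inequality and the limit $t\to\infty$ yield
$$\mathbb P(\theta_2<\infty,\ \theta_1=\infty)\le d(\ell+1+\beta^2)\exp(-3L)\le\exp(-L).$$
By Lemma 1, $\theta_2=\infty$ with probability at least $1-2\exp(-L)$. On this event, for all $t$,
$$\|N(t)\|\le\lambda_{\max}(X_t)\le\lambda_{\max}(Y_t)+s\le1+6\varepsilon .$$
This proves (2). ∎

## 4 Proof of Lemma 1 (bounding the entries of $G_t$)

Fix $z\in\mathcal Z$ and let $\gamma=\eta/8$.

**Step 1 (an exact martingale).** The drift of $G_t$ is hard to control, because the policy can sample an index just when the resolvent is large there. We therefore study the driftless equation
$$dZ_t=Z_t\,dA_t\,Z_t,\qquad Z_0=G_0 .$$
It has a unique solution up to an explosion time, and uniqueness gives $Z_t^{\mathsf T}=Z_t$. Set
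$$K_t=H_0-A_t+\sum_e\int_0^tJ_eZ_uJ_e\,dV_e(u).$$
Since the cross-variations vanish, Itô's product rule gives $d(KZ-I)=(KZ-I)\,dA\,Z$. This equation is linear in $KZ-I$ and starts at zero, so $Z_t=K_t^{-1}$. Comparing with (4),
$$G_t-Z_t=G_t(K_t-H_t)Z_t,\qquad K_t-H_t=\sum_e\int_0^tJ_e(Z_u-M)J_e\,dV_e(u). \tag{6}$$

**Step 2 (freezing).** Each component of $X_0$ is $\Pi_1$ (for a row) or $\Pi_2$ (for a column), extended by one vertex at its far end. This extension leaves the moments of order below $2\ell$ at the first vertex unchanged. Hence $G_0$ is diagonal, and expanding in $1/z$ gives
$$\|G_0-M\|\le2(1+\varepsilon)^{-2\ell}/\varepsilon\le\gamma/2 .$$
Let $\theta$ be the first time at which $\max_{i,j}|(Z_t-M)_{ij}|=\gamma$, and freeze $Z$ at $\theta$. In particular, $Z$ does not explode.

Let $t\le\theta$ and $g=\max_j\|G_t\chi_j\|$. By (6), the absolute row and column sums of $K_t-H_t$ are at most $2\gamma$, so $\|K_t-H_t\|\le\eta/4$. As $G_t$ is symmetric and $\|G_t\|\le1/\eta$, (6) implies
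$$\|Z_t\chi_j\|\le\tfrac43g,\qquad|(G_t-Z_t)_{ij}|\le\tfrac13\eta g^2 .$$
Moreover,
$$\eta\|G_t\chi_j\|^2\le\eta\|(z-X_t)^{-1}\chi_j\|^2=|\operatorname{Im}(G_t)_{jj}|,\qquad|\operatorname{Im}M_{jj}|\le\eta/\varepsilon^2 .$$
Therefore $g^2\le\varepsilon^{-2}+\frac18+\frac13g^2$, which gives $g^2\le2/\varepsilon^2$. We conclude that, for $t\le\theta$,
$$\|Z_t\chi_j\|\le2/\varepsilon,\qquad|(G_t-M)_{ij}|\le\eta/\varepsilon^2. \tag{7}$$
It remains to show that $\theta=\infty$ with high probability.

**Step 3 (concentration).** Fix indices $a,b$. Let $Q_t$ be the sum of the quadratic variations of the real and imaginary parts of the frozen martingale $(Z_t)_{ab}$. The next lemma is proved in Section 5.

**Lemma 3.** *Let $h=40\sigma_*/\varepsilon^2$. For every stopping time $T$, $\mathbb E[Q_\infty-Q_T\mid\mathcal F_T]\le h^2$.*

By Proposition 2, $\mathbb E\exp(Q_\infty/(2h^2))\le2$, so $\mathbb P(Q_\infty>2h^2u)\le2\exp(-u)$. The probability that a real continuous martingale moves by $2hu$ while its variation is at most $2h^2u$ is at most $2\exp(-u)$. Applying this to the real and imaginary parts,
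$$\mathbb P\Big(\sup_t|(Z_t-Z_0)_{ab}|\ge3hu\Big)\le6\exp(-u).$$
Take $u=4L$, and choose $c_3$ in (3) so that $12hL<\gamma/2$. A union bound over $a,b$ gives
$$\mathbb P(\theta<\infty)\le6d^2\exp(-4L)\le\exp(-2L).$$
Since $|\mathcal Z|\le\exp(L)$, the lemma follows from (7). ∎

## 5 Proof of Lemma 3 (quadratic variation)

**Step 1 (removing the sampling times).** Before $\theta$ we have
$$dZ_{ab}=\sum_{e=\{i,j\}}(Z_{ai}Z_{jb}+Z_{aj}Z_{ib})\,dN_e .$$
For $t\ge T$, define the sum of running maxima
$$S^a_t=\sum_i\sup_{T\le u\le t}|(Z_u)_{ia}|^2 .$$
Each $V_e$ has total mass at most $\sigma_*^2$, whenever the policy chooses to spend it. Bounding each integrand by its supremum gives
$$Q_\infty-Q_T\le2\sigma_*^2\,S^a_\infty S^b_\infty. \tag{8}$$

**Step 2 (moments of the running maxima).** Let $c=16/\varepsilon^2$. For any stopping time $T'\ge T$, Doob's inequality in each coordinate and (7) give
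$$\mathbb E[S^a_\infty-S^a_{T'}\mid\mathcal F_{T'}]\le\sum_i\mathbb E\Big[\sup_{u\ge T'}|(Z_u)_{ia}|^2\,\Big|\,\mathcal F_{T'}\Big]\le4\,\mathbb E\big[\|Z_\infty\chi_a\|^2\mid\mathcal F_{T'}\big]\le c .$$
Proposition 2, started at $T$, gives $\mathbb E[(S^a_\infty-S^a_T)^2\mid\mathcal F_T]\le2c^2$. Since $S^a_T\le c/4$, we get $\mathbb E[(S^a_\infty)^2\mid\mathcal F_T]\le3c^2$, and likewise for $b$. By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E[Q_\infty-Q_T\mid\mathcal F_T]\le6\sigma_*^2c^2\le h^2.\qquad∎$$

## 6 Proof of Lemma 2 (drift of the potential)

We drop the time index and let $f(x)=\exp(\beta x)$. In this section the constants $C$ do not depend on $c_1,c_2,c_3$.

**Step 1 (computing the drift).** For a large circle,
$$\Phi=\frac1{2\pi\mathrm i}\oint f(z)\,\partial_z\log\det(z-Y)\,dz .$$
The determinant equals $\det(H+sD)$ times a function of $z$ alone, and $H+sD$ is affine in the variables $(N_e,V_e)$. Thus $\Phi$ is smooth in these variables, even where a joining edge has weight zero. Itô's formula applies, with $\Lambda_e=\frac12\partial^2_{N_e}\Phi+\partial_{V_e}\Phi$.

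Let $F=(H+sD)^{-1}$, which is the block of $(z-Y)^{-1}$ on the original indices. Differentiating with (4) and integrating by parts in $z$,
$$\Lambda_e=\frac1{2\pi\mathrm i}\oint f'(z)\Big[\tfrac12\operatorname{Tr}(FJ_eFJ_e)-\operatorname{Tr}(FJ_eMJ_e)-s\operatorname{Tr}(FJ_e^2)\Big]dz .$$

Let $y_k$ be the eigenvalues of $Y$. Let $u_k\in\mathbb R^2$ be the restrictions of the corresponding orthonormal eigenvectors to the two indices of $e$, so that $\sum_ku_ku_k^{\mathsf T}=I_2$. Let $\bar u_k$ be $u_k$ with its coordinates exchanged, and let $\rho=\operatorname{diag}(\rho_1,\rho_2)$. Define
$$\Gamma(x,y)=\frac{f'(x)-f'(y)}{x-y}>0,\qquad\Gamma(x,x)=f''(x).$$
The residue theorem gives
$$\Lambda_e=\frac12\sum_{k,l}\Gamma(y_k,y_l)\langle\bar u_k,u_l\rangle^2-\sum_k\int\Gamma(y_k,y)\,\bar u_k^{\mathsf T}\rho(dy)\bar u_k-s\sum_kf'(y_k)\|u_k\|^2. \tag{9}$$

**Step 2 (reduction to one inequality).** In the first sum of (9), the pairs with $y_k,y_l\le1+4\varepsilon$ contribute at most $\beta^2\exp(\beta(1+4\varepsilon))$. By symmetry, the other pairs contribute at most
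$$\sum_{k:\,y_k>1+4\varepsilon}\ \sum_{l:\,y_l\le y_k}\Gamma(y_k,y_l)\langle\bar u_k,u_l\rangle^2 .$$
We show that each term of the outer sum is dominated by the two negative terms of (9) with the same $k$.

Fix such a $k$ with $u_k\neq0$. Put $x=y_k\in(1+4\varepsilon,1+5\varepsilon]$, and let $v$ be $\bar u_k/\|u_k\|$ padded with zeros. For $y\le x$,
$$\frac{\Gamma(x,y)}{f'(x)}=\frac{1-\exp(-\beta(x-y))}{x-y}\le\varphi(y):=\min\Big\{\beta,\frac1{|x-y|}\Big\}.$$
For $y\le1$, the same ratio is at least $1/(x-y)-s/2$, because $\exp(-4\beta\varepsilon)/(4\varepsilon)\le s/2$. It therefore suffices to prove
$$v^{\mathsf T}\varphi(Y)v\le v^{\mathsf T}M(x)v+s/2. \tag{10}$$

**Step 3 (the spectral measure of $X$).** Let $\mu$ be the spectral measure of $X$ at $v$. Its support lies below $1+5\varepsilon+s\le1+6\varepsilon$. Since $v$ has at most two nonzero coordinates, (5) gives, for each $z=x'+\mathrm i\eta\in\mathcal Z$,
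$$\mu([x'-\eta,x'+\eta])\le2\eta\,|\operatorname{Im}v^{\mathsf T}G(z)v|\le6\eta^2/\varepsilon^2 .$$
These intervals cover $(1+2\varepsilon,1+6\varepsilon]$, and there are at most $C/\eta$ of them. Summing over them, with a harmonic sum for the second bound, we obtain
$$\mu((1+2\varepsilon,\infty))\le C\eta,\qquad\sup_{x''\in\mathbb R}\int_{y>1+2\varepsilon}\frac{\mu(dy)}{|x''+\mathrm i\eta-y|}\le C\eta\log\frac1\eta. \tag{11}$$

Write $v=v_0+v_1$, where $v_0$ is the projection of $v$ on the eigenvectors of $X$ with eigenvalue at most $1+2\varepsilon$. Let $w=(x-X)^{-1}v_0$, with the inverse taken on that subspace. Then $\|v_1\|^2\le C\eta$, $\|w\|\le C$ and $w\perp v_1$.

Choose $z\in\mathcal Z$ with $|\operatorname{Re}z-x|\le\eta$. For $y\le1+2\varepsilon$, the numbers $1/(x-y)$ and $1/(z-y)$ differ by at most $C\eta$. We apply this to both $\mu$ and $\rho$, and use (5) and (11), to get
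$$w^{\mathsf T}v=\int_{y\le1+2\varepsilon}\frac{\mu(dy)}{x-y}\le v^{\mathsf T}M(x)v+C\eta\log\frac1\eta. \tag{12}$$

**Step 4 (the lower part of the spectrum of $Y$).** Let $P$ project on the eigenvectors of $Y$ with eigenvalue above $1+3\varepsilon$. We use the Davis–Kahan theorem [6]: spectral projections of $X$ and $Y$ onto half-lines separated by a gap $\varepsilon$ have a product of norm at most $\|X-Y\|/\varepsilon$. Since $\|X-Y\|\le s$,
$$\|Pv_0\|\le Cs,\qquad\|Pw\|\le Cs,\qquad\|Pv\|\le C(s+\sqrt\eta). \tag{13}$$

Let $B$ be the inverse of $x-Y$ on the range of $I-P$, extended by zero. Then $\|B\|\le1/\varepsilon$ and $(I-P)\varphi(Y)\preceq B$. Define the residual
$$q=v-(x-Y)w=v_1-sDw,\qquad\|q\|\le C(s+\sqrt\eta).$$
Using $Bv=(I-P)w+Bq$ twice,
$$v^{\mathsf T}Bv=w^{\mathsf T}v+w^{\mathsf T}q-(Pw)^{\mathsf T}(Pv+q)+q^{\mathsf T}Bq .$$
The term of first order in $s$ has the right sign, since $w^{\mathsf T}q=-s\,w^{\mathsf T}Dw\le0$. By (13), the last two terms are at most $C(s^2+\eta)$. Together with (12), this gives
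$$v^{\mathsf T}(I-P)\varphi(Y)v\le v^{\mathsf T}M(x)v+C\Big(s^2+\eta\log\frac1\eta\Big). \tag{14}$$

**Step 5 (the upper part of the spectrum of $Y$).** Let $\zeta=x+\mathrm i/\beta$, so that $\varphi(y)\le\sqrt2/|\zeta-y|$. Since $s\le1/\beta$, every vector $u$ satisfies $\|(\zeta-X)u\|\le2\|(\zeta-Y)u\|$. In other words, $|\zeta-X|^2\preceq4|\zeta-Y|^2$.

The map $t\mapsto t^{-1/2}$ reverses the Löwner order, so $\varphi(Y)\preceq2\sqrt2\,|\zeta-X|^{-1}$. By (11), (13) and $\eta\le1/\beta$,
$$v^{\mathsf T}P\varphi(Y)v\le2\beta\|Pv_0\|^2+2v_1^{\mathsf T}\varphi(Y)v_1\le C\Big(\beta s^2+\eta\log\frac1\eta\Big). \tag{15}$$

Adding (14) and (15), the total error is at most $C(\beta s^2+\eta\log(1/\eta))$, where we may take $C\ge1$. Choose $c_1$ so that $C\beta s\le1/4$, and then set $c_2=c_1/(8C)$. For large $L$ we have $\log(1/\eta)\le2\log L$, so each error term is at most $s/4$. This proves (10). ∎

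## 7 Proof of Theorem 2 (the cost of adaptivity)

The policy runs a tournament. A block of level $l$ is a $2^l\times2^l$ submatrix of $N$. Its score is the sum of its entries divided by $2^l$, which is at most $\|N\|$. The blocks of level $0$ are the $d/2$ diagonal positions. They stay unobserved and have score zero.

Let $h=\lfloor\log_2\log d\rfloor$ and $u=\frac12\sqrt{(\log d)/h}$. At each level $l<h$, the policy pairs the surviving blocks. For each pair, it samples the $2\cdot4^l$ entries that join the rows of one block to the columns of the other. The score of the merged block is the average of the two scores plus $g/\sqrt2$, where $g$ is a fresh standard Gaussian. The merged block survives if $g\ge u$. For large $d$, this has probability $p\ge\exp(-u^2)=d^{-1/(4h)}$.

If $n_l\ge2$ blocks are present, Chernoff's bound shows that at least $pn_l/6$ merged blocks survive, except with probability $\exp(-pn_l/24)$. For large $d$ we have $(d/2)(p/6)^h\ge\sqrt d$. Hence some block reaches level $h$ with probability tending to one. Its score is at least $hu/\sqrt2=\sqrt{h\log d/8}$. No entry is sampled twice, and each row and column is sampled fewer than $2^h\le\log d$ times. ∎

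## 8 Proof of Corollary 1 (minimax regret)

**Step 1 (upper bound).** We use the standard backward induction (see [16]). For a matrix $B$ and a set $\mathcal S$ of used entries, define
$$U(B,\mathcal S)=\sup\ \mathbb E\Big\|B+\sum_t\xi_tE_{e_t}\Big\|.$$
Here the $\xi_t$ are independent uniform signs, and the supremum is over adaptive continuations allowed by the rules, including the empty one. The function $U$ is convex in $B$ and at least $\|B\|$. For an available entry $e$, the values $U_\pm=U(B\pm E_e,\mathcal S\cup\{e\})$ satisfy $(U_++U_-)/2\le U(B,\mathcal S)$.

Let $g_t\in[-1,1]$ be a subgradient of $\ell_t$ at $\hat y_t$, and let $B_t=\sum_{u\le t}g_uE_{e_u}$. The learner predicts $\hat y_t=-\tau(U_+-U_-)/2$, computed from $B_{t-1}$ and $e_t$. By convexity,
$$g_t\hat y_t+\tau U(B_t,\mathcal S_t)\le\tau U(B_{t-1},\mathcal S_{t-1}).$$
After $n$ rounds, the regret is thus at most $\sum_tg_t\hat y_t+\tau\|B_n\|\le\tau U(0,\emptyset)$.

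Apply Theorem 1 with $R=\sigma_*=1$ and $\delta=1/d$. Since $\|N\|\le d$ always,
$$U(0,\emptyset)\le(1+\varepsilon)(\sqrt{k_1}+\sqrt{k_2})+C_\varepsilon L^{5/2}\log L+1 .$$
For each fixed $\varepsilon$, the last two terms are $o(\sqrt{k_1}+\sqrt{k_2})$.

**Step 2 (lower bound).** The adversary presents a $k_2\times k_1$ block with losses $\ell_t(y)=\xi_ty$. The learner has expected loss zero, so the expected regret is $\tau$ times the expected norm of a random sign matrix.

Along subsequences where $k_1/k_2$ has a finite positive limit, this expected norm is at least $(1-o(1))(\sqrt{k_1}+\sqrt{k_2})$ by the Marchenko–Pastur law. If the ratio tends to $0$ or $\infty$, the norm of a single row or column gives the same bound. ∎

## 9 Proof of Corollary 2 (matrix completion)

We follow the argument of [13], using Theorem 1 for the noise term. Here $C$ denotes absolute constants.

**Step 1 (basic inequality).** Let $\lambda=3\nu\sqrt k$. Apply Theorem 1 with $\varepsilon=1/4$, $\delta=1/d$, $\sigma_1=\sigma_2=\nu\sqrt k$ and $\sigma_*=\nu\sqrt{k/\log^5d}$. For $d\ge d_0$, outside an event of probability $1/d$, a balanced log satisfies $\|N(n)\|\le\lambda$.

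Write $\Delta=\widehat\Theta-\Theta=\Delta_1+\Delta_2$, where $\Delta_2$ is obtained by projecting $\Delta$ off the row and column spaces of $\Theta$. Then $\|\Delta_1\|_*\le\sqrt{2r}\|\Delta\|_F$ and $\|\Theta\|_*-\|\widehat\Theta\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*$. The optimality of $\widehat\Theta$ gives
$$\sum_t\Delta_{e_t}^2\le2\langle N(n),\Delta\rangle+4\lambda\big(\|\Theta\|_*-\|\widehat\Theta\|_*\big)\le6\lambda\|\Delta_1\|_*-2\lambda\|\Delta_2\|_* .$$
Consequently,
$$\|\Delta\|_*\le6\sqrt r\,\|\Delta\|_F,\qquad\sum_t\Delta_{e_t}^2\le9\lambda\sqrt r\,\|\Delta\|_F. \tag{16}$$

**Step 2 (a hidden uniform sample).** The policy can be realized with i.i.d. pairs $(b_t,e'_t)$, where $b_t$ is Bernoulli$(\alpha)$, $e'_t$ is an independent uniform entry, and $e_t=e'_t$ whenever $b_t=1$. Let
$$\Omega=\sup_W\Big|\sum_tb_tW_{e'_t}^2-4\alpha n\varrho^2\Big|,$$
where $W$ ranges over matrices with $\|W\|_\infty\le2a$, $\|W\|_F=\varrho d$ and $\|W\|_*\le6\sqrt r\varrho d$. Set $\Omega=0$ if there are none. Each sum has mean $4\alpha n\varrho^2$.

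Symmetrization, contraction and comparison of signs with independent standard Gaussians $g_t$ give
$$\mathbb E\,\Omega\le Ca\sqrt r\varrho d\ \mathbb E\Big\|\sum_tg_tb_tE_{e'_t}\Big\|\le Ca\varrho\sqrt{rd\,\alpha n}.$$
For the last inequality, apply Proposition 1 given the pairs $(b_t,e'_t)$. The largest row or column count has mean at most $C(\alpha n/d+\log d)$, the largest entry count has mean at most $C(\alpha n/d^2+\log d)$, and $\alpha n\ge d\log^2d$.

The summands are bounded by $4a^2$ and have total variance at most $16a^2\alpha n\varrho^2$. By Bousquet's inequality [4, Theorem 12.5], with probability at least $1-1/d$,
$$\Omega\le2\,\mathbb E\,\Omega+Ca\varrho\sqrt{\alpha n\log d}+Ca^2\log d .$$
This is at most $2\alpha n\varrho^2$ when $\varrho^2$ is a large enough constant multiple of $a^2rd/(\alpha n)$.

**Step 3 (conclusion).** If $\|\Delta\|_F\le\varrho d$, the claim holds. Otherwise, by (16), the matrix $\varrho d\,\Delta/\|\Delta\|_F$ belongs to the class above, so $\sum_t\Delta_{e_t}^2\ge2\alpha n\|\Delta\|_F^2/d^2$. Using (16) again,
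$$\frac{\|\Delta\|_F^2}{d^2}\le\frac{C\lambda^2rd^2}{(\alpha n)^2}\le\frac{C\kappa\nu^2rd}{\alpha^2n}.\qquad∎$$
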